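# How many respondents is an M-quantile map of causal effects worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The IPW-MQ predictor of Ranjbar, Salvati and Pacini produces a map of small area treatment effects from one M-quantile coefficient per area. We ask what share of the between-area variance of the effects such a map can explain. We work under the normal random slope model, with many areas and negligible sampling fractions. For the quantile influence function, the share is at most $\sqrt2$ times the share explained by a single random respondent per area, however large the area samples are. The constant is sharp, and a version of the bound holds when effects and baselines are correlated. For the Huber function the same bound holds with an absolute constant, uniformly in the tuning constant, and the best constant for rare treatments is again $\sqrt2$. When heterogeneity is weak, a bound of the same order holds without normality. With two coefficients per area, the quantile predictor explains over 91% of the variance in large samples.

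*Keywords:* M-quantile coefficients, random slopes, heterogeneity of effects, small area estimation, Stein's identity.

## 1 Introduction

A map of policy impacts is useful when it distinguishes the areas where an intervention works from those where it does not. Ranjbar, Salvati and Pacini (2023), hereafter RSP, propose two predictors for drawing such a map from a survey and a census. IPW-EBLUP gives each area a random intercept and a random treatment slope. Its outlier robust counterpart, IPW-MQ, follows Chambers and Tzavidis (2006) and gives each area one number, the average M-quantile coefficient of its respondents. That number determines both the baseline and the effect. We ask how much information about the effect it retains.

M-quantile predictors of area means are known to be biased (Tzavidis et al., 2010; Chambers et al., 2014) and to misrepresent the spread between areas (Fabrizi et al., 2012). Bianchi and Salvati (2015) give asymptotic theory for the regression coefficients. Lahiri and Salvati (2023) also index area slopes by one parameter, using different estimating equations. In causal inference, it is classical that differences of quantiles need not describe individual effects (Doksum, 1974; Heckman et al., 1997).

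The closest work is Li et al. (2026). They prove that the empirical best predictor of area effects is asymptotically optimal under a normal mixed model, and they compare it with RSP's approach by simulation. Their theorem implies that IPW-MQ cannot do better, but does not say how much it loses. Ito and Sugasawa (2026) and Reluga et al. (2026) develop doubly robust alternatives. We know of no earlier bound on the heterogeneity that an M-quantile predictor can explain.

We show that IPW-MQ is worth a bounded number of respondents per area, and we identify the sharp number as $\sqrt2$ for quantiles and for rare treatments. This happens even though the propensity scores and every pooled M-quantile regression are correctly specified.

Section 2 states the assumptions, and Section 3 derives the limit of IPW-MQ. Section 4 bounds its mean squared error (MSE). Section 5 gives a numerical illustration and a remedy, and Section 6 concludes. The longer proofs are in the Supplementary Material.

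## 2 Notation and assumptions

Area $j=1,\dots,m$ has a population $\mathcal U_j$ of size $N_j$ and a sample $s_j$ of size $n_j$. The covariates $\mathbf x_{ij}$, which include an intercept, and the treatment $w_{ij}\in\{0,1\}$ are known on $\mathcal U_j$. The outcome is observed on $s_j$.

**Assumption 1 (Random slope model).** The areas are independent and identically distributed, and
$$y_{ij}=\mathbf x_{ij}^T\boldsymbol\beta+w_{ij}\gamma_0+v_{ij},\qquad v_{ij}=u_j+w_{ij}\gamma_j+\epsilon_{ij}.$$
The $\epsilon_{ij}$ are i.i.d. and independent of $(u_j,\gamma_j)$. These variables are jointly independent of the sample design, covariates and treatments. They have mean zero and finite variances $\sigma_u^2\ge0$, $\sigma_\gamma^2>0$ and $\sigma_\epsilon^2>0$. The distribution $F_w$ of $v_{ij}$ given $w_{ij}=w$ has a positive continuous density and variance $\sigma_w^2$.

The target is the area effect $\tau_j=\gamma_0+\gamma_j$.

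Let $c\ge 0$ be the Huber threshold, that is, the tuning constant multiplied by the scale. The M-quantile $Q_w(q)$ of $F_w$ (Breckling and Chambers, 1988) is the root in $\theta$ of
$$G_w(\theta,q)=\int_0^1\big[q\{1-F_w(\theta+cx)\}-(1-q)F_w(\theta-cx)\big]\,dx. \tag{1}$$
The case $c=0$ gives ordinary quantiles. The inverse $H_w=Q_w^{-1}$ is a distribution function (Jones, 1994). We write $\Delta=Q_1-Q_0$.

Let $D_{ij}$ be RSP's signed inverse propensity weights. They are normalised to sum to $1$ over the treated units of $\mathcal U_j$ and to $-1$ over its controls.

**Assumption 2 (Many areas and a balanced census).** We let $m,N_j\to\infty$ with bounded sample sizes. With $\tilde{\mathbf x}_{ij}=(\mathbf x_{ij}^T,w_{ij})^T$, the matrix $E\sum_{s_j}\tilde{\mathbf x}_{ij}\tilde{\mathbf x}_{ij}^T$ is finite and nonsingular. An estimated threshold converges in probability to $c>0$. Also $\sum_{\mathcal U_j}D_{ij}\mathbf x_{ij}\to0$ and $\max_{s_j}|D_{ij}|\to0$ in probability.

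The conditions on the weights hold when units are i.i.d. within areas and the true propensity scores, bounded away from 0 and 1, are used.

**Assumption 3 (Normality).** The variables $u_j,\gamma_j,\epsilon_{ij}$ are jointly normal.

**Assumption 4 (Independent effects).** The effect $\gamma_j$ is independent of $u_j$.

Assumptions 1, 3 and 4 give RSP's outcome model. We keep Assumption 4 separate because unconfoundedness does not imply it: effects and baselines can be correlated in a randomised experiment.

## 3 The IPW-MQ predictor with many areas

Let $(\hat{\boldsymbol\beta}_q,\hat\gamma_q)$ be the pooled M-quantile fit of order $q$. The unit coefficient $\hat q_{ij}$ is the order at which the fit passes through $y_{ij}$. To allow for crossing fits, we define it as the length of the set $\{q:\mathbf x_{ij}^T\hat{\boldsymbol\beta}_q+w_{ij}\hat\gamma_q\le y_{ij}\}$.

IPW-MQ averages these coefficients over $s_j$ to obtain $\hat q_j$, imputes $\hat y_{ij}$ from the fit of that order, and reports
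$$\hat\tau_j=\sum_{s_j}D_{ij}y_{ij}+\sum_{\mathcal U_j\setminus s_j}D_{ij}\hat y_{ij}
=\hat\gamma_{\hat q_j}+\sum_{\mathcal U_j}D_{ij}\mathbf x_{ij}^T\hat{\boldsymbol\beta}_{\hat q_j}+\sum_{s_j}D_{ij}(y_{ij}-\hat y_{ij}). \tag{2}$$

**Proposition 1.** *Under Assumptions 1 and 2, $\hat\tau_j$ converges in probability to*
$$\tau_j^{MQ}=\gamma_0+\Delta(\bar q_j),\qquad \bar q_j=\frac1{n_j}\sum_{i\in s_j}q_{ij},\qquad q_{ij}=H_{w_{ij}}(v_{ij}).$$

*Proof.* Given $(\mathbf x,w)$, the expected M-quantile loss is strictly convex in the fitted value. Its minimiser is $\mathbf x^T\boldsymbol\beta+Q_0(q)+w\{\gamma_0+\Delta(q)\}$, which is linear in $(\mathbf x,w)$. The population criterion therefore has a unique minimiser, which is continuous in $q$.

The loss is locally Lipschitz in the coefficients, $q$ and $c$, with an integrable constant. So the sample criterion converges uniformly on compact sets. By convexity, its minimiser converges uniformly for $q$ in compact subsets of $(0,1)$. Bounded convergence gives $\hat q_{ij}\to q_{ij}$, and Assumption 2 removes the last two terms of (2). ∎

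From now on we fix an area, drop the index $j$, and condition on its sample size $n$ and sampled treatments. Let $T$ be the set of treated respondents and $p=|T|/n$. The share of heterogeneity explained is
$$R^2=1-\frac{E(\tau^{MQ}-\tau)^2}{\sigma_\gamma^2}=\frac{E\{2\gamma\Delta(\bar q)-\Delta(\bar q)^2\}}{\sigma_\gamma^2}. \tag{3}$$
The flat map, which reports $\gamma_0$ everywhere, has $R^2=0$. By Fatou's lemma, an upper bound on $R^2$ gives a lower bound on the limiting MSE of $\hat\tau$.

Our benchmark is $\rho_w$, the squared correlation between $\gamma$ and the residual $v_i$ of one unit with treatment $w$. It is the share explained by the best linear unbiased predictor (BLUP) that sees only that unit. Under Assumption 4,
$$\rho_0=0,\qquad \rho:=\rho_1=\frac{\sigma_\gamma^2}{\sigma_u^2+\sigma_\gamma^2+\sigma_\epsilon^2}.$$
One respondent drawn at random from the sample therefore explains the share $p\rho$.

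## 4 MSE of the robust causal effect predictor

### 4.1 The quantile influence function

**Theorem 1.** *Let $c=0$ and let Assumptions 1 and 3 hold. For all $n$ and $p$:*

*(i) $R^2\le\sqrt2\,\max(\rho_0,\rho_1)$;*

*(ii) under Assumption 4, $R^2\le\min(1,\sqrt2\,p)\,\rho$.*

*The constant $\sqrt2$ cannot be reduced in either statement.*

*Proof.* Put $Z_i=v_i/\sigma_{w_i}$, $z=\Phi^{-1}\{n^{-1}\sum_i\Phi(Z_i)\}$ and $d=\sigma_1-\sigma_0$. Then $\Delta(\bar q)=dz$. Let
$$a_i=\frac{\partial z}{\partial Z_i}=\frac{\phi(Z_i)}{n\phi(z)}>0.$$
The function $\phi\circ\Phi^{-1}$ is concave and each $Z_i$ is standard normal, so
$$\sum_i a_i\le1,\qquad E\big(a_ie^{-z^2/2}\big)=\frac1{n\sqrt2}. \tag{4}$$
In particular $z$ is a Lipschitz function of the $Z_i$.

Let $\kappa_w=\operatorname{cov}(\gamma,Z_i)$ for a unit with treatment $w$, so that $\kappa_w^2=\sigma_\gamma^2\rho_w$. Gaussian integration by parts (Stein, 1981) turns (3) into
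$$\sigma_\gamma^2R^2=E\Big(2d\sum_i\kappa_{w_i}a_i-d^2z^2\Big). \tag{5}$$
Since $\sigma_1^2-\sigma_0^2=\operatorname{cov}(\gamma,2u+\gamma)$, we have $d=(\sigma_1\kappa_1+\sigma_0\kappa_0)/(\sigma_0+\sigma_1)$.

The key inequality is
$$2\theta a-\theta^2z^2\le 2ae^{-z^2/2}\qquad\text{for }0\le a\le1,\quad \tfrac12\le\theta\le1. \tag{6}$$
It is linear in $a$ and trivial at $a=0$, so it suffices to take $a=1$. The tangent to $e^{-x}$ at $x=-2\log\theta$ gives
$$2e^{-z^2/2}\ge2\theta^2(1-2\log\theta)-\theta^2z^2.$$
The concave function $\theta(1-2\log\theta)$ is at least 1 at both ends of $[\frac12,1]$, and (6) follows.

For (i), let $\kappa=\max_w|\kappa_w|$. If $\kappa=0$, then $d=0$ and $R^2=0$. Otherwise put $\theta=|d|/\kappa\le1$ and $a=\sum_i a_i$. Then (5) is at most $\kappa^2E(2\theta a-\theta^2z^2)$. If $\theta\le\frac12$, this is at most $\kappa^2$. If $\theta\ge\frac12$, it is at most $\sqrt2\kappa^2$ by (4) and (6).

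For (ii), $\kappa_0=0$ and $\kappa_1=\sigma_\gamma^2/\sigma_1$. With $\theta=\sigma_1/(\sigma_0+\sigma_1)$ and $a=\sum_Ta_i$,
$$R^2=\rho\,E(2\theta a-\theta^2z^2)\le\sqrt2\,p\rho. \tag{7}$$
Moreover $\operatorname{cov}(\gamma,\gamma-dz)\ge\sigma_\gamma^2-d\kappa_1=\sigma_\gamma^2\sigma_0/\sigma_1$. By the Cauchy–Schwarz inequality, the MSE is at least $\sigma_\gamma^2\sigma_0^2/\sigma_1^2=\sigma_\gamma^2(1-\rho)$, so $R^2\le\rho$. Sharpness is proved in Section S3. ∎

A BLUP based on two respondents, each treated independently with probability $p$, explains at least $(2p-p^2)\rho$. Hence, for $p\le2-\sqrt2\approx0.59$, it is at least as accurate as the quantile version of IPW-MQ with any number of respondents.

The map can also be worse than the flat map.

**Corollary 1.** *In the setting of Theorem 1(ii), let $\iota=\sigma_u^2/\sigma_0^2$. If $n\to\infty$ with $p$ fixed, and then $\sigma_\gamma\to0$,*
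$$\frac{R^2}{\rho}\to\frac{p}{\sqrt{2-\iota}}-\frac{\iota}{4(2-\iota)}.$$
*For every $p<1/4$, this limit is negative when $\iota$ is close to 1.*

*Proof.* In (7), $\theta\to\frac12$. The law of large numbers gives $z\to u/(\sigma_0^2+\sigma_\epsilon^2)^{1/2}$ and $a\to p/\sqrt{2-\iota}$. Expectations converge because $a\le1$ and, by convexity of $|\Phi^{-1}|$, $|z|\le n^{-1}\sum_i|Z_i|$. ∎

### 4.2 The Huber influence function

When $c>0$, the two arms have different standardised thresholds, and $\Delta$ is no longer proportional to $Q_1$. For a standard normal $Z$, define
$$g_\infty(z)=1-\frac{z^2}{(E|z-Z|)^2},\qquad A(p)=E\left\{\frac{p}{p+(1-p)g_\infty(Z)}\right\}+\frac{\pi p}{8}.$$

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. For every $c>0$ and every $n$:*

*(i) $R^2\le2\{1-(1-\rho)^{3/4}\}A(p)\le2A(p)\rho$;*

*(ii) if $p\le1/300$, then $R^2\le\sqrt2\,p\rho$, and $\sqrt2$ cannot be reduced for any $c$;*

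*(iii) $\tau^{MQ}$ is strictly increasing in the outcome of every control respondent.*

*Consequently $R^2\le Cp\rho$ for all $p$, where $C$ is an absolute constant.*

The proof is in Sections S1–S3. Part (iii) shows the mechanism. The BLUP subtracts information from the controls, whereas IPW-MQ adds it. An area whose controls do well receives a larger estimated effect.

Recalibrating the area coefficient does not remove the ceiling.

**Proposition 2.** *Under Assumptions 1, 3 and 4, replace $\bar q$ by any function $q^*$ of $(u,\gamma,\epsilon_1,\dots,\epsilon_n)$. Suppose that increasing $\gamma$ by $\delta>0$ increases $Q_1(q^*)$ by an amount in $[0,\delta]$. Then $R^2\le\rho$ for $c=0$, and $R^2\le1-(1-\rho)^{3/2}$ for $c>0$.*

*Proof.* Let $t=\sigma_0/\sigma_1=\sqrt{1-\rho}$. We have $dQ_0/dQ_1\ge b$, with $b=t$ for $c=0$ and $b=t^{3/2}$ for $c>0$ by (S2) below. The error $\gamma-\Delta(q^*)$ therefore increases in $\gamma$ at rate at least $b$. If the MSE is finite, the covariance of the error with $\gamma$ is at least $b\sigma_\gamma^2$. The MSE is then at least $b^2\sigma_\gamma^2$. ∎

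This covers the coefficient that makes the area's residuals sum to zero. It even covers the oracle coefficient $H_1(u+\gamma)$, which reproduces the true treated mean.

### 4.3 Outliers and non-normal effects

M-quantile methods are intended for contaminated data. In practice they are fitted over a range $I=[\eta,1-\eta]$ with $0<\eta<\frac12$, using a scale that varies with $q$. In this subsection we therefore truncate the unit coefficients to $I$ and allow a continuously differentiable threshold $c(q)$ in (1).

**Theorem 3.** *Let Assumptions 1 and 4 hold. Suppose that the density $f$ of $F_0$ and its first two derivatives are bounded, and that $Q_0'>0$ on $I$. There are constants $C,\sigma_*>0$ such that*
$$R^2\le Cp\,\sigma_\gamma^2$$
*for all $n$, all $p$ and every distribution of $\gamma$ with $\sigma_\gamma\le\sigma_*$. The constants depend only on $f$, $\eta$ and bounds for $c$, $|c'|$ and $1/Q_0'$.*

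*Proof.* We have $F_1(x)=EF_0(x-\gamma)$ and $E\gamma=0$. By Taylor's theorem, $F_1-F_0$ and its derivative are uniformly $O(\sigma_\gamma^2)$. By (1), so are $G_1-G_0$ and its first partial derivatives.

Near the graph of $Q_0$, $-\partial_\theta G_0$ is bounded below by a positive constant. Since $G_1$ decreases in $\theta$, it follows that $\sup_I|\Delta|=O(\sigma_\gamma^2)$. The partial derivatives of $G_0$ are Lipschitz in $\theta$, and $Q_w'=-\partial_qG_w/\partial_\theta G_w$. Hence $\sup_I|\Delta'|=O(\sigma_\gamma^2)$ as well.

For small $\sigma_\gamma$ we thus have $Q_1'\ge\frac12\min_IQ_0'$, so the truncated inverse of $Q_1$ is Lipschitz. With $u$ and the errors fixed, $\gamma\mapsto\Delta(\bar q)$ has Lipschitz constant $O(p\sigma_\gamma^2)$. Its covariance with $\gamma$ is therefore $O(p\sigma_\gamma^4)$. Now apply (3). ∎

The bound has the same order as the share $p\rho$ explained by one respondent. The condition on $Q_0'$ is automatic for a constant threshold, and the conditions on $f$ hold for finite normal mixtures.

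## 5 An illustration and a remedy

The baseline simulation of RSP has $\sigma_u^2=3$, $\sigma_\epsilon^2=6$, $\sigma_\gamma^2\in\{1,3\}$ and $p\approx1/3$. With $n_1$ treated and $n_0$ control respondents, the BLUP explains the share
$$\frac{\sigma_\gamma^2}{\sigma_\gamma^2+\sigma_\epsilon^2/n_1+(\sigma_u^{-2}+n_0\sigma_\epsilon^{-2})^{-1}}.$$
Table 1 compares this with our bounds. It uses the value $A(1/3)\approx0.69$, obtained by quadrature.

**Table 1.** Share of effect variance explained when $p=1/3$.

| $\sigma_\gamma^2$ | Quantile, any $n$ | Huber, any $n$ and $c$ | BLUP, $n=15$ | BLUP, $n=150$ |
|---|---|---|---|---|
| 1 | ≤ 0.05 | ≤ 0.11 | 0.37 | 0.85 |
| 3 | ≤ 0.12 | ≤ 0.27 | 0.64 | 0.94 |

Thus the consistency that RSP assert for IPW-MQ in their arXiv version fails under their model. The MSE of the limit stays bounded away from zero even as the area samples grow.

This is compatible with the good performance of IPW-MQ in their design-based study. There the sampling fraction is 10%, and the outcome model includes predictors beyond the confounders. The last two terms of (2) can then carry information about the target.

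The loss comes from sharing one coefficient between the arms. Let $\bar q^{(w)}$ be the mean unit coefficient among respondents with treatment $w$. Separate M-quantile fits for the two arms already appear in Reluga et al. (2026). The next result measures the gain from separating the coefficients.

**Proposition 3.** *Let $c=0$, let Assumptions 1, 3 and 4 hold, and let $n_0,n_1\to\infty$. The predictor $\gamma_0+Q_1(\bar q^{(1)})-Q_0(\bar q^{(0)})$ has limiting $R^2$ at least $\sqrt2-\frac12>0.91$. If each $Q_w(\bar q^{(w)})$ is divided by $\lambda_w=\sigma_w/(\sigma_w^2+\sigma_\epsilon^2)^{1/2}$, the limit is 1.*

*Proof.* As in Corollary 1, $Q_w(\bar q^{(w)})\to\lambda_w(u+w\gamma)$ in mean square. This proves the second claim.

For the first, write $\lambda_w=\lambda(\sigma_u^2+w\sigma_\gamma^2)$, where $\lambda(x)=\{(x+\sigma_\epsilon^2)/(x+2\sigma_\epsilon^2)\}^{1/2}$. This function is increasing and concave, with $\lambda(0)=2^{-1/2}$. In the limit,
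$$1-R^2=(1-\lambda_1)^2+(\lambda_1-\lambda_0)^2\frac{\sigma_u^2}{\sigma_\gamma^2}\le(1-\lambda_1)^2+(\lambda_1-\lambda_0)(\lambda_0-2^{-1/2})\le(1-2^{-1/2})^2.\quad∎$$

## 6 Conclusion

Under the random slope model, one M-quantile coefficient per area conveys no more about the area's treatment effect than a bounded number of respondents. Larger area samples, correct propensity scores and a different tuning constant do not lift this ceiling. A robust map of effects needs a coefficient for each arm, or a residual correction within each arm.

Two questions remain open. For the Huber function, we have proved the sharp constant only when $p\le1/300$, and we do not know whether $\sqrt2$ is valid for all $p$. For scales that vary with $q$, Theorem 3 gives the order of the ceiling under weak heterogeneity, but not its best constant.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
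- Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.
- Bianchi, A. and Salvati, N. (2015). Asymptotic properties and variance estimators of the M-quantile regression coefficients estimators. *Comm. Statist. Theory Methods* 44.
- Breckling, J. and Chambers, R. (1988). M-quantiles. *Biometrika* 75.
- Chambers, R., Chandra, H., Salvati, N. and Tzavidis, N. (2014). Outlier robust small area estimation. *J. R. Stat. Soc. B* 76.
- Chambers, R. and Tzavidis, N. (2006). M-quantile models for small area estimation. *Biometrika* 93.
- Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Ann. Statist.* 2.
- Fabrizi, E., Salvati, N. and Pratesi, M. (2012). Constrained small area estimators based on M-quantile methods. *J. Off. Stat.* 28.
- Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.
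- Ito, T. and Sugasawa, S. (2026). Causal small area estimation with survey-only covariates. arXiv:2605.03285.
- Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* 20.
- Lahiri, P. and Salvati, N. (2023). A nested error regression model with high-dimensional parameter for small area estimation. *J. R. Stat. Soc. B* 85.
- Li, Y., Zhang, J. and Jiang, J. (2026). Small area causal inference. arXiv:2611.22339.
- Ranjbar, S., Salvati, N. and Pacini, B. (2023). Estimating heterogeneous causal effects in observational studies using small area predictors. *Comput. Statist. Data Anal.* Our comments refer to arXiv:2001.03719.
- Reluga, K. et al. (2026). The impact of job stability on monetary poverty in Italy: causal small area estimation. Cited as described in Li et al. (2026).
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
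- Tzavidis, N., Marchetti, S. and Chambers, R. (2010). Robust estimation of small-area means and quantiles. *Aust. N. Z. J. Stat.* 52.

# Supplementary Material

## S1 Huber M-quantiles of the normal distribution

Let $\psi(x)=\min(x,c)$ for $x>0$, and put $L(z)=\int_0^\infty\psi(x)\phi(z-x)\,dx$. The M-quantile distribution function of the standard normal law is
$$H(z)=\frac{L(z)}{L(z)+L(-z)}.$$
Write $h=H'$, $\ell=\operatorname{logit}H$ and $k=\ell'$. Let $E_z$ denote expectation under the density proportional to $\psi(x)e^{-x^2/2+zx}$ on $(0,\infty)$. Then $k$ is even, and
$$k(z)=E_zX+E_{-z}X.$$

**Lemma.**

*(a) $0\le\partial\log k/\partial\log c\le\frac12$, and $k(0)^2\ge8/\pi$.*

*(b) $k(z)\ge|z|$ and $|k'|\le1$. Hence $k(z)/z$ is nonincreasing for $z>0$.*

*(c) $k$ is nondecreasing in $|z|$.*

*(d) $h(z)\le h(0)e^{-z^2/2}$.*

*Proof of (a).* The derivative of $E_zX$ in $\log c$ is $\operatorname{cov}_z(X,1\{X>c\})$. It lies between 0 and half the standard deviation of $X$. A nonnegative variable with a log-concave density has an increasing failure rate, so its standard deviation is at most its mean (Barlow and Proschan, 1975). Finally, $k(0)\to\sqrt{8/\pi}$ as $c\to0$.

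*Proof of (b).* We have $E_zX=z+L'(z)/L(z)$. The function $L$ is increasing, and it is log-concave as a convolution of log-concave functions. So $E_zX\ge z$ and $\operatorname{var}_zX\le1$. Now use $E_{\pm z}X>0$ and $k'=\operatorname{var}_zX-\operatorname{var}_{-z}X$.

*Proof of (c).* Take $X$ and $X'$ independent, with laws corresponding to $z$ and $-z$. The density of $|X-X'|$ at $d$ depends on $z$ through the factor $\cosh(zd)$. Thus $|X-X'|$ increases stochastically with $|z|$.

Given $|X-X'|=d$, the minimum $Y$ of the two has density proportional to $\psi(y)\psi(y+d)e(y)$, where $e(y)=\exp(-y^2-dy)$. Its mean $\mu=\mu(d)$ does not depend on $z$. Since $X+X'=d+2Y$, it suffices to prove $1+2\mu'(d)\ge0$.

Let $\chi=\psi'/\psi$. Differentiation and integration by parts give, respectively,
$$\mu'=\operatorname{cov}\{Y,\chi(Y+d)-Y\},\qquad 1=\operatorname{cov}\{Y,2Y-\chi(Y)-\chi(Y+d)\}.$$
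Hence $1+2\mu'=E[(\mu-Y)\{\chi(Y)-\chi(Y+d)\}]$. With $b=(c-d)_+$,
$$\psi'(y)\psi(y+d)-\psi(y)\psi'(y+d)=c1\{y<c\}-b1\{y<b\}.$$
So $1+2\mu'$ has the sign of $c\,\Omega(c)-b\,\Omega(b)$, where $\Omega(x)=\int_0^x(\mu-y)e(y)\,dy$. We show that $x\Omega(x)$ is nondecreasing on $(0,c]$. This amounts to
$$\mu\ge\frac{\int_0^xye(y)\,dy+x^2e(x)}{\int_0^xe(y)\,dy+xe(x)}. \tag{S1}$$

For $x\le c$, the ratio $\psi(y)\psi(y+d)/\min(y,x)$ is nondecreasing in $y$. Therefore $\mu$ is at least the mean of the density proportional to $\min(y,x)e(y)$, and it suffices to prove (S1) for that mean.

Rescale so that $x=1$ and $e(y)=\exp\{\alpha(1-y^2)+\beta(1-y)\}$, with $\alpha,\beta>0$. Put
$$M_i=\int_0^1y^ie,\qquad B=\int_1^\infty e,\qquad N_i=\int_0^1y^i(-e')=iM_{i-1}-1.$$
The mean in question is at least $(M_2+B)/(M_1+B)$, and the right side of (S1) is $(M_1+1)/(M_0+1)$. We have
$$\begin{aligned}
&12\{(M_0+1)(M_2+B)-(M_1+1)(M_1+B)\}\\
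&\quad=(4N_1N_3-3N_2^2)+(4N_1-12N_2+8N_3)+6B(2N_1-N_2+1)-1\\
&\quad\ge N_1(N_3-\tfrac12)+6B(N_1+1)-1.
\end{aligned}$$
Here we used $N_2^2\le N_1N_3$, $N_2\le N_1$ and $4-12y+8y^2\ge-\frac12$. Let $\Lambda=2\alpha+\beta$.

- If $\Lambda\le4$, then $B=\int_0^\infty e^{-\Lambda y-\alpha y^2}dy\ge\int_0^\infty e^{-4y}(1-2y^2)\,dy=3/16$. So $6B>1$.
- If $\Lambda>4$, then $-e'(y)\ge\Lambda y\exp\{\Lambda(1-y^2)/2\}\ge4y(3-2y^2)$ on $[0,1]$. So $N_1\ge12/5$ and $N_3\ge44/35$, which gives $N_1(N_3-\frac12)>1$.

In both cases the lower bound is positive, and (S1) follows.

*Proof of (d).* We have $h(z)=k(z)L(z)L(-z)/\{L(z)+L(-z)\}^2$. The numerator is
$$\iint(x+x')\psi(x)\psi(x')\phi(x-z)\phi(x'+z)\,dx\,dx'.$$
Substitute $v=(x-x')/2$ and $\xi=xx'$, with Jacobian $(x+x')/2$. The numerator becomes
$$\frac{e^{-z^2/2}}{\pi}\int_{-\infty}^\infty e^{-2(v-z/2)^2}J(v)\,dv,\qquad J(v)=\int_0^\infty e^{-\xi}\min\big\{\xi,\;c(\sqrt{v^2+\xi}-|v|),\;c^2\big\}\,d\xi.$$
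The function $J$ is nonincreasing in $|v|$. A convolution of two even functions that are nonincreasing on $[0,\infty)$ is largest at zero (Anderson, 1955). So the last integral is largest at $z=0$. The same fact shows that $L(z)+L(-z)=E\min(|z-Z|,c)$ is smallest at $z=0$. ∎

## S2 Proof of the bounds in Theorem 2

Let $t=\sigma_0/\sigma_1=\sqrt{1-\rho}$. Write $h_w,\ell_w,k_w$ for the functions of Section S1 with threshold $c/\sigma_w$. By (a), $k_1\le k_0\le t^{-1/2}k_1$.

**Step 1: comparing the arms.** For $q>\frac12$ write $Q_w(q)=\sigma_wz_w$, so that $\ell_0(z_0)=\ell_1(z_1)$. Then $z_0\le z_1$. By (c), $\ell_1$ is convex on $[0,\infty)$, so
$$\ell_1(z_1)\le t^{-1/2}\ell_1(z_0)\le\ell_1(t^{-1/2}z_0).$$
Thus $z_1\le t^{-1/2}z_0$. Part (c) gives $k_0(z_0)\le t^{-1/2}k_1(z_1)$, and part (b) gives $k_1(z_1)\le t^{-1/2}k_0(z_0)$. By symmetry, for all $q$,
$$t^{3/2}\le\frac{dQ_0}{dQ_1}=\frac{t\,k_1(z_1)}{k_0(z_0)}\le t^{1/2},\qquad (1-t)|Q_1|\le|\Delta|\le|Q_1|. \tag{S2}$$
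In particular $\Delta$ is strictly increasing, which proves (iii).

**Step 2: sensitivity to the area effect.** Put $Z_i=v_i/\sigma_{w_i}$, $z=Q_1(\bar q)/\sigma_1$, $g_i=4q_i(1-q_i)$ and $g_*=4\bar q(1-\bar q)$. Then
$$a:=\frac{\partial Q_1(\bar q)}{\partial\gamma}=\frac1n\sum_{i\in T}\frac{h_1(Z_i)}{h_1(z)}=\frac1n\sum_{i\in T}\frac{g_i}{g_*}\,\frac{k_1(Z_i)}{k_1(z)}.$$
If $|Z_i|\le|z|$, the last ratio is at most 1. Otherwise let $\delta=|\ell_1(Z_i)|-|\ell_1(z)|>0$. By (b) and (c), $\delta\ge k_1(z)\{k_1(Z_i)-k_1(z)\}$. By (a), the ratio is then at most $1+\pi\delta/8$.

Since $4q(1-q)=\operatorname{sech}^2(\frac12\operatorname{logit}q)$, in this case we also have
$$g_i/g_*\le\operatorname{sech}^2(\delta/2)\le(1+\delta^2/4)^{-1}\le1/\delta.$$
Concavity gives $ng_*\ge\sum_ig_i$. Combining these facts,
$$a\le\frac{\sum_Tg_i}{\sum_ig_i}+\frac{\pi p}8\le\frac{p}{p+(1-p)\bar g}+\frac{\pi p}{8}, \tag{S3}$$
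where $\bar g$ is the mean of the $g_i$ over the controls. The first term is read as 1 when $p=1$.

As $c\to\infty$, $L(z)$ tends to $L_\infty(z)=E(z-Z)_+$, and $4H(1-H)$ decreases to $g_\infty$ by (a). Hence $g_i\ge g_\infty(Z_i)$ and $g_*\ge g_\infty(z)$. Jensen's inequality in (S3) now gives $Ea\le A(p)$.

**Step 3: integration by parts.** The function $|\operatorname{logit}|$ is convex and $k_1\ge1$. With (b), this gives
$$|z|\le\frac1n\sum_i|\operatorname{logit}q_i|\le\frac1n\sum_i\{k_{w_i}(0)|Z_i|+Z_i^2/2\}. \tag{S4}$$
So all moments of $\Delta(\bar q)$ are bounded uniformly in $n$. By (S2) and (S3), $\Delta(\bar q)$ is Lipschitz in $\gamma$. Apply Stein's identity to (3), conditionally on $u$ and the errors. Using (S2) and $\sigma_\gamma^2=\sigma_1^2(1-t^2)$,
$$R^2\le E\Big\{2(1-t^{3/2})a-\frac{1-t}{1+t}z^2\Big\}\le(1-t^{3/2})\,E\big(2a-z^2/3\big). \tag{S5}$$
The second inequality uses $1-t^{3/2}\le\frac32(1-t)$. Since $Ea\le A(p)$ and $1-t^{3/2}\le\rho$, this proves (i).

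**Step 4: rare treatments.** Let $p\le1/300$ and $M=n^{-1}\sum_Te^{-Z_i^2/2}$. Then $M\le p$ and $EM=p/\sqrt2$. We claim that $2a-z^2/3\le2M$.

If $|z|>5/2$, the left side is negative, because (S3) gives $2a<2.01<25/12$.

If $|z|\le5/2$, parts (c) and (d) of the Lemma give
$$a\le\frac{M}{g_\infty(z)}=M\Big\{1+\frac{z^2}{4L_\infty(z)L_\infty(-z)}\Big\}.$$
The product $L_\infty(z)L_\infty(-z)$ is even and log-concave, so it decreases in $|z|$. Also $L_\infty(5/2)>5/2$, and
$$L_\infty(-5/2)=\phi(5/2)-\tfrac52\Phi(-5/2)=0.002004\ldots>0.002.$$
Therefore $a\le M(1+50z^2)$, and $2a-z^2/3\le2M+(100p-\frac13)z^2\le2M$.

Substituting in (S5) proves the bound in (ii). For $p>1/300$, $A(p)/p$ is bounded, so (i) gives the absolute constant $C$. ∎

## S3 Sharpness of the constant

**Theorems 1(ii) and 2(ii).** Fix $c\ge0$ and a rational $p\in(0,1)$. Take $\sigma_u=0$ and $\sigma_\epsilon=1$, and write $\gamma=\sigma_\gamma Z$. As $n\to\infty$,
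$$\bar q\to\frac{1-p}2+pE\{H_1(\gamma+\epsilon)\mid\gamma\}.$$
The expectations in (3) converge, by (S4) for $c>0$ and as in Corollary 1 for $c=0$. The limit of $\bar q$ lies in a fixed compact subset of $(0,1)$.

Now let $\sigma_\gamma\to\infty$. Then $\rho\to1$, $c/\sigma_1\to0$, and $\Delta/\sigma_\gamma\to\Phi^{-1}$ uniformly on compact sets. Hence
$$R^2\to E(2ZV-V^2),\qquad V=\Phi^{-1}\big[\tfrac12+p\{\Phi(Z)-\tfrac12\}\big].$$
As $p\to0$, $V=p\sqrt{2\pi}\{\Phi(Z)-\frac12\}+O(p^3)$ uniformly in $Z$. Since $E\{Z\Phi(Z)\}=1/(2\sqrt\pi)$, the limit of $R^2$ is $\sqrt2\,p+O(p^2)$.

**Theorem 1(i).** Fix any rational $p$, and take $\sigma_\epsilon=1$ and $\gamma=bu$ with $b>0$. Let $n\to\infty$ and then $\sigma_u\to0$. In the notation of (5), $z\to0$ in mean square, $\sum_ia_i\to1/\sqrt2$ in probability, and $\kappa_0/\kappa_1\to1/(1+b)$. The number $d$ lies between $\kappa_0$ and $\kappa_1$. Finally, letting $b\to0$ in (5) gives $R^2/\max(\rho_0,\rho_1)\to\sqrt2$. ∎
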